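\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dom}{\mathrm{dom}}

\begin{document}

\title{The Approximability of Adaptive Multi-Feature Profit Maximization with Purchase Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the multi-feature model of viral marketing, the $q$ features of a product spread independently, and a user buys once the features she has accepted outweigh a hidden random threshold. Chen, Guo and Wu gave a $(1-1/e)$-approximate adaptive policy for this model. Both their policy and their benchmark ignore who has bought. We study the problem in which the seller sees its own sales.

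Seeing sales can raise the optimal profit by a factor $2q/(q+1)$, and no more. Against this optimum, the earlier policy has worst-case ratio exactly $1/3$. A greedy policy that uses sales has worst-case ratio exactly $1-e^{-1/2}\approx0.393$ on arbitrary networks. Our main results show that little more is possible. It is NP-hard to beat $1-e^{-\pi/\sqrt{27}}\approx0.454$, and this constant is the exact threshold for large deterministic markets in which each seed reaches one customer. In an oracle model that assumes only adaptive submodularity of the users' exposures, polynomially many queries cannot beat $1-I_1(2)/e\approx0.415$, where $I_1$ is the modified Bessel function.
\end{abstract}

\section{Introduction}
A company that markets a product on a social network pays a few users to adopt it and relies on word of mouth for the rest. Choosing these seeds is the Influence Maximization (IM) problem \cite{KKT}. In its adaptive version, the company watches the effect of each seed before paying for the next. Under the Independent Cascade (IC) model, the adaptive greedy policy attains the ratio $1-1/e$ \cite{GK}, which is best possible unless $\mathrm{P}=\mathrm{NP}$ \cite{Feige}.

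The multi-feature model (MF-model) of Guo \textit{et al.} \cite{Guo} separates hearing about a product from buying it. Each feature has its own cascade, and a user buys when the weight of the features she has accepted reaches her private threshold. Chen, Guo and Wu \cite{CGW} posed the adaptive budgeted profit maximization problem in this model and obtained the ratio $1-1/e$. In their seeding process, purchases are determined after each seed. Their policies, however, observe only the states of edges, and so does the optimum with which they compare.

A seller knows who has bought, and this knowledge matters. A user who bought after hearing about one feature needs no further advertising. A user who has heard about most features without buying is likely to be won by the next one. Marginal profits can therefore increase over time, and adaptive submodularity fails. We ask how much the sales record is worth, and how well an efficient policy can use it.

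Our contributions are the following. All ratios refer to the best policy that sees both cascades and purchases.
\begin{itemize}
\item Purchase feedback is worth a factor of exactly $2q/(q+1)$ in the worst case (Theorem~\ref{thm:value}).
\item On every network, a purchase-aware greedy policy has ratio $1-e^{-(q+1)/(2q)}$, and it can be implemented by sampling (Theorems~\ref{thm:greedy} and~\ref{thm:noise}). Its worst case over all $q$ is exactly $1-e^{-1/2}$. That of the policy in \cite{CGW} is exactly $1/3$ (Theorem~\ref{thm:exact}).
\item The ratio $1-1/e$ cannot be recovered: it is NP-hard to beat $1-e^{-\pi/\sqrt{27}}$ (Theorem~\ref{thm:np}). Greedy matches this constant on a class that contains the hard instances (Theorem~\ref{thm:match}).
\item For general adaptive submodular exposures given by an oracle, the optimal ratio lies between $0.3934$ and $0.4149$ (Theorem~\ref{thm:oracle}). We do not close this remaining gap.
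\end{itemize}

\noindent\textbf{Organization.} Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:model} defines the problem and measures the value of purchase feedback. Section~\ref{sec:alg} analyzes the greedy policies. Sections~\ref{sec:np} and~\ref{sec:oracle} prove the two lower bounds, and Section~\ref{sec:end} concludes.

\section{Related Works}\label{sec:related}
Golovin and Krause \cite{GK} introduced adaptive submodularity and analyzed greedy under a budget that holds in expectation. Chen, Guo and Wu \cite{CGW} applied this framework to the MF-model, estimating marginals by reverse influence sampling \cite{Borgs,Huang}. Adaptivity gaps of the IC model have been bounded for myopic feedback \cite{Peng} and for full-adoption feedback \cite{AH}. For the triggering model, Chen \textit{et al.} \cite{CPST} proved that adaptive greedy obtains $1-1/e$ times the \emph{non-adaptive} optimum.

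The closest positive result is due to Fujii and Sakaue \cite{FS}. For IM with $k$ seeds on \emph{bipartite} graphs under the triggering model, they bounded the adaptive submodularity ratio below by $(k+1)/(2k)$. This gives a greedy ratio of $1-e^{-1/2}$ and an adaptivity gap of at most $2$. Their model covers our problem on two-layer networks with equal costs and deterministic edges, so on those networks these two constants are theirs. Theorems~\ref{thm:value} and~\ref{thm:greedy} extend the bounds to random cascades on arbitrary networks with arbitrary costs. To our knowledge, no hardness beyond $1-1/e$ was known for either problem. Theorem~\ref{thm:np} applies to both.

Our reduction starts from the set cover instances of Feige \cite{Feige}, in the form given by Feige, Lov\'asz and Tetali \cite{FLT}. The idea of combining differently weighted copies of them is also from \cite{FLT}. Simulating a policy on independent randomness is standard for adaptivity gaps \cite{BSZ}. Our oracle bound hides a small set of items, as in \cite{NW}, and averages over many time scales, as in gap constructions for ordering problems \cite{GMR}.

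\section{Profit Maximization with Purchase Feedback}\label{sec:model}

\subsection{Multi-Feature Diffusion Model}
Let $G=(V,E)$ be a directed graph with $n$ nodes and $m$ edges. For each feature $i\in\{1,\dots,q\}$, each edge $e$ is independently $i$-live with probability $p_e^i\in[0,1]$. These states form the realization $\Phi$. A node accepts feature $i$ if it is a seed or is reachable from a seed by $i$-live edges.

Each node $v$ has a cost $c(v)>0$, a profit $b(v)\ge0$, and weights $w_v^i\ge0$ that sum to $1$. It also has an independent threshold $\theta_v$, uniform on $(0,1]$.

A partial realization $\psi$ consists of a seed set $\dom(\psi)$ and, for each $i$, the $i$-states of all edges leaving nodes that have accepted feature $i$. We write $\Phi\sim\psi$ for consistency and $\psi+s$ for the result of adding the seed $s$.

\begin{definition}[Exposure]
The exposure $x_v(\psi)$ is the total weight of the features that $v$ has accepted under $\psi$. Node $v$ buys when $x_v(\psi)\ge\theta_v$. The marginal exposure of $s$ is
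\[
\delta_v(s|\psi)=\E[x_v(\psi+s)-x_v(\psi)\mid\Phi\sim\psi].
\]
\end{definition}

\begin{remark}
In \cite{CGW} all probabilities are positive. Replacing zero probabilities by $\xi>0$ changes the optimal profits defined below by at most $mq\xi\sum_vb(v)$, so allowing zeros is only a convenience. In our examples, ``$s$ passes certain features to $v$'' means that the edge $(s,v)$ has probability $1$ for these features and $0$ for the others. Nodes of positive profit are called customers.
\end{remark}

\subsection{Problem Definition}
A \emph{policy} selects seeds one at a time and may toss coins. After each seed it sees the partial realization and the set of buyers. It is \emph{blind} if it ignores the buyers. As in \cite{CGW}, it is \emph{feasible} if its expected cost over its own coins is at most $B$, for every realization and all thresholds.

\begin{definition}[Profit Maximization with Purchase Feedback]
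Let $f(\pi)$ be the expected total profit of the buyers under $\pi$. The problem is to maximize $f$ over feasible policies. We denote the optimum by $\OPT$, and the optimum over blind policies by $\OPT_0$.
\end{definition}

For a blind policy, $f=\E\sum_vb(v)x_v$. Thus $\OPT_0$ is the benchmark of \cite{CGW}.

An observed history $H$ with partial realization $\psi$ imposes separate conditions on $\Phi$ and on each threshold. Given $H$, the threshold of a non-buyer $v$ is therefore uniform on $(x_v(\psi),1]$ and independent of $\Phi$. The conditional expected marginal profit of $s$ is
\begin{equation}\label{eq:Delta}
\Delta(s|H)=\sum_{v\text{ non-buyer}}b(v)\,\frac{\delta_v(s|\psi)}{1-x_v(\psi)}.
\end{equation}
This quantity can increase. Suppose a customer weighs two features equally and two seeds pass one each. If the first seed makes no sale, the marginal profit of the second doubles.

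\subsection{Properties of Exposures}
The first lemma is the adaptive submodularity theorem of \cite{CGW} for a single node.

\begin{lemma}\label{lem:sub}
We have $x_v(\emptyset)=0$. If $\psi\subseteq\psi'$, then $x_v(\psi)\le x_v(\psi')\le1$ and $\delta_v(s|\psi)\ge\delta_v(s|\psi')$ for all $s$.
\end{lemma}
\begin{IEEEproof}
Let $G^i_\psi$ be $G$ without the nodes that have accepted feature $i$. The $i$-states of its edges are unobserved. Hence $\delta_v(s|\psi)$ is the sum over $i$ of $w_v^i$ times the probability that $G^i_\psi$ has an $i$-live path from $s$ to $v$. These graphs shrink as $\psi$ grows. The other claims are immediate.
\end{IEEEproof}

Put $\kappa=(q+1)/(2q)$. Fix a policy $\pi$, a node $v$, and all randomness except $\theta_v$. Let $Z_v(\theta)$ be the final exposure of $v$ when $\theta_v=\theta$, and let $Y_v=Z_v(1)$. The useful point is that $Y_v$ does not depend on $\theta_v$.

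\begin{lemma}\label{lem:counter}
Node $v$ buys if and only if $\theta_v\le Y_v$, and otherwise its final exposure is $Y_v$. In particular $f(\pi)=\sum_vb(v)\E Y_v$. For $x\in[0,1]$ and $D=(Y_v-x)^+$,
\begin{align}
\int_x^1(Z_v(\theta)-x)^+d\theta&\ge D(1-Y_v)+\kappa D^2\label{eq:quad}\\
&\ge\kappa(1-x)D.\label{eq:lin}
\end{align}
\end{lemma}
\begin{IEEEproof}
The runs with $\theta_v=\theta$ and $\theta_v=1$ coincide up to and including the first seed that raises the exposure of $v$ to at least $\theta$. This proves the first claims.

Assume $D>0$, as otherwise the inequalities are trivial. Let $y_1<\dots<y_h=Y_v$ be the values above $x$ that the exposure takes when $\theta_v=1$. Then $h\le q$. Put $y_0=x$ and $d_j=y_j-y_{j-1}$. We have $Z_v(\theta)\ge y_j$ on $(y_{j-1},y_j]$ and $Z_v(\theta)=Y_v$ on $(Y_v,1]$. So the integral is at least
\[
D(1-Y_v)+\sum_jd_j(y_j-x).
\]
The sum equals $(D^2+\sum_jd_j^2)/2\ge\kappa D^2$. Finally, \eqref{eq:lin} follows from $1-x=1-Y_v+D$ and $\kappa\le1$.
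\end{IEEEproof}

From now on, $\pi^*$ is an optimal policy and starred quantities refer to it.

\begin{theorem}\label{thm:value}
$\OPT_0\ge\kappa\,\OPT$, and $\kappa$ is best possible for every $q$.
\end{theorem}
\begin{IEEEproof}
A blind policy can draw private thresholds and run $\pi^*$ on the purchases that they would produce. It is feasible, and it earns $\sum_vb(v)\E Z_v^*\ge\kappa\,\OPT$ by \eqref{eq:lin} with $x=0$.

For tightness, take $N$ customers with profit $1$, cost $q$ and equal weights. Give each of them $q$ private sources of cost $1$ and profit $0$, the $i$th passing feature $i$. Let $B=(1+\epsilon)N(q+1)/2$. A unit of cost adds at most $1/q$ to the customers' total exposure, so $\OPT_0\le(1+\epsilon)\kappa N$.

Now serve the customers in turn, leaving each one when she buys and stopping if the budget runs out. The amount that a customer requires is uniform on $\{1,\dots,q\}$. By the law of large numbers, $\OPT\ge(1-o(1))N$.
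\end{IEEEproof}

\section{Algorithm and Theoretical Analysis}\label{sec:alg}

\subsection{Greedy Policy under the Oracle Model}
Assume first that exact marginals are available. Algorithm~\ref{alg} uses the budget rule of \cite{GK,CGW} with the marginal \eqref{eq:Delta}. It is feasible. With unit costs and integer $B$, it never exceeds the budget.

\begin{algorithm}[htbp]
\caption{Purchase-Aware Greedy}\label{alg}
\begin{algorithmic}[1]
\State $S\leftarrow\emptyset$; $H\leftarrow$ the empty history
\While{$c(S)<B$ and $S\ne V$}
\State choose $s\notin S$ maximizing $\Delta(s|H)/c(s)$
\If{$c(S)+c(s)>B$}
\State stop with probability $1-(B-c(S))/c(s)$
\EndIf
\State add $s$ to $S$; add its cascades and sales to $H$
\EndWhile
\end{algorithmic}
\end{algorithm}

We need a weighted form of the concatenation argument of \cite{GK}.

\begin{lemma}\label{lem:concat}
Run a policy $\pi$ and $\pi^*$ separately on the same $\Phi$ and $\theta$, with independent coins. Let $\psi$ be the final partial realization of $\pi$, and let weights $\beta_v\ge0$ be determined by its run. Put $R=\max_s\sum_v\beta_v\delta_v(s|\psi)/c(s)$. Then
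\[
\E\sum_v\beta_v\,(Z_v^*-x_v(\psi))^+\le B\,\E R.
\]
\end{lemma}
\begin{IEEEproof}
Fix $\theta$ and all coins. Let $s_j$ be the $j$th seed of $\pi^*$, and let $\psi_j$ be the union of $\psi$ with what $\pi^*$ has observed after $j$ seeds. Given the run of $\pi$ and the first $j-1$ steps of $\pi^*$, the seed $s_j$ is determined, and $\Phi$ is conditioned only on $\Phi\sim\psi_{j-1}$. So $x_v(\psi_j)-x_v(\psi_{j-1})$ has conditional mean $\delta_v(s_j|\psi_{j-1})\le\delta_v(s_j|\psi)$.

By monotonicity, these increments sum to at least $(Z_v^*-x_v(\psi))^+$. The left side is therefore at most $\E[R\sum_jc(s_j)]$. Since $R$ does not depend on the coins of $\pi^*$, feasibility bounds this by $B\,\E R$.
\end{IEEEproof}

\begin{theorem}\label{thm:greedy}
Algorithm~\ref{alg} earns at least $(1-e^{-\kappa})\OPT$. If line 3 attains only a fraction $\zeta$ of the maximum, it earns at least $(1-e^{-\zeta\kappa})\OPT$.
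\end{theorem}
\begin{IEEEproof}
Run the loop without a budget, and let each seed $s$ occupy a time interval of length $c(s)$. Let $H_t$ be the history of the seeds finished by time $t$. Let $\rho_t=\Delta(s|H_t)/c(s)$ for the seed $s$ in progress, with $\rho_t=0$ if there is none. Then
\[
F(t)=\int_0^t\E\rho_y\,dy
\]
is the expected profit of the algorithm with budget $t$. It is at least the expected profit of $H_t$.

Apply Lemma~\ref{lem:concat} to the policy that stops at $H_t$. Take $\beta_v=b(v)/(1-x_v)$ for non-buyers and $\beta_v=0$ for buyers. Then $\rho_t\ge\zeta R$ by \eqref{eq:Delta}. By Lemma~\ref{lem:counter}, $v$ is a non-buyer exactly when $\theta_v>Y_v$, and then $x_v=Y_v$. Integrate over $\theta_v$, using \eqref{eq:lin} for $\pi^*$ with $x=Y_v$. This gives
\[
\E[\beta_v(Z_v^*-x_v)^+]\ge\kappa\,b(v)\,\E(Y_v^*-Y_v)^+.
\]
Summing over $v$, we get $BF'(t)\ge\zeta\kappa(\OPT-F(t))$ for almost all $t$. Since $F(0)=0$, the claim follows.
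\end{IEEEproof}

\subsection{Greedy Policy under the Noise Model}
We estimate \eqref{eq:Delta} by reverse influence sampling \cite{Borgs}. Let $W$ be the total profit of the non-buyers, and stop if $W=0$. Choose a non-buyer $v$ and a feature $i$ that she has not accepted, with probability
\[
\frac{b(v)\,w_v^i}{(1-x_v(\psi))\,W}.
\]
Then sample the set of nodes that reach $v$ by $i$-live paths in $G_\psi^i$. By the proof of Lemma~\ref{lem:sub}, this set contains $s$ with probability $\Delta(s|H)/W$.

\begin{theorem}\label{thm:noise}
Let $0<\epsilon<1$ and $\Gamma=c(V)/\min_sc(s)$. With $L=\lceil48\Gamma\epsilon^{-2}\ln(4n^2/\epsilon)\rceil$ fresh samples per round, Algorithm~\ref{alg} earns at least $(1-e^{-\kappa}-\epsilon)\OPT$. Each round takes $O((q+L)(n+m))$ time.
\end{theorem}
\begin{IEEEproof}
Let $R=\max_s\Delta(s|H)/c(s)$. Seeding a non-buyer makes her buy, so $R\,c(V)\ge W$. The probability that a sample contains $s$ is at most $Rc(s)/W$, and this bound is at least $1/\Gamma$. By the Chernoff bound, with probability at least $1-\epsilon/(2n)$ every ratio is estimated within $\epsilon R/4$. Call the round good in that case. In a good round the chosen seed has ratio at least $(1-\epsilon/2)R$.

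Consider the policy that conditions the samples of each round on being good. Theorem~\ref{thm:greedy} applies to it with $\zeta=1-\epsilon/2$. Each of its runs is at least $(1-\epsilon/(2n))^n\ge1-\epsilon/2$ times as likely under the actual policy. This proves the guarantee. A round needs $O(q(n+m))$ time to prepare and $O(n+m)$ time per sample.
\end{IEEEproof}

\subsection{Exact Ratios of the Two Greedy Policies}
The oracle policy of \cite{CGW} is Algorithm~\ref{alg} with $\Delta(s|H)$ replaced by $\sum_vb(v)\delta_v(s|\psi)$. We call it blind greedy.

\begin{theorem}\label{thm:exact}
Over all instances, the infimum of $f/\OPT$ is $1-e^{-1/2}$ for Algorithm~\ref{alg} and $1/3$ for blind greedy.
\end{theorem}
\begin{IEEEproof}
Theorem~\ref{thm:greedy} gives the first guarantee. For blind greedy, repeat its proof with $\beta_v=b(v)$. Now $x_v$ does not depend on $\theta$. Put $D_v=(Y_v^*-x_v)^+\le Y_v^*$. The right side of \eqref{eq:quad} is at least $D_v^2/(2Y_v^*)$, read as $0$ if $Y_v^*=0$. By Cauchy--Schwarz,
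\[
BF'(t)\ge\sum_vb(v)\,\E\frac{D_v^2}{2Y_v^*}\ge\frac{(\OPT-F(t))^2}{2\,\OPT}.
\]
Integrating gives $F(B)\ge\OPT/3$.

For tightness, take groups $1,\dots,T$ of $N$ customers, each with profit $1/N$, cost $1$ and equal weights. We let $N$, then $T$, then $q$ tend to infinity. Put
\begin{equation}\label{eq:sigma}
\sigma_j=(q-j+2)/q,\qquad j=1,\dots,q.
\end{equation}
The budget is $B=T+q-1$. All other nodes have profit $0$ and are of two kinds.
\begin{itemize}
\item For each $t\in\{1,\dots,B\}$, there is a node of cost $1$ for every way of choosing, for each $j$, at most $\sigma_jN$ customers in group $t-j+1$ (if that group exists). It passes feature $j$ to those chosen in group $t-j+1$. Call these nodes offers.
\item Node $z_j$ passes feature $j$ to all customers.
\end{itemize}

With high probability, every group has at most $\sigma_jN$ thresholds above $(j-1)/q$, for every $j$. Then at each time $t$ some offer serves all non-buyers of its groups, and in the end everybody buys. So $\OPT=(1-o(1))T$.

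Suppose the seeds are $z_1,\dots,z_h$, and put $d=q-h$. For both greedy rules, each remaining $z_j$ has marginal $(1+o(1))T/q$, with high probability. Since $\sum_{j>h}\sigma_j=d(d+3)/(2q)$, an offer has marginal at most $(d+3)/(2q)$ for Algorithm~\ref{alg} and at most $d(d+3)/(2q^2)$ for blind greedy. For the two rules respectively, set
\[
c(z_{h+1})=\frac{2T}{d+4}\quad\text{and}\quad c(z_{h+1})=\frac{2qT}{d(d+4)}.
\]
These costs increase with $h$, and each rule selects $z_1,z_2,\dots$ in order. In the limit, reaching exposure $x$ costs $2T\ln\frac1{1-x}$ and $2T\frac{x}{1-x}$ respectively. The budget runs out at $x=1-e^{-1/2}$ and at $x=1/3$.
\end{IEEEproof}

\section{Hardness of Approximation}\label{sec:np}
Throughout this section, $a=e^{-\pi/\sqrt{27}}\approx0.5463$.

\subsection{The Reduction}
We use the following published result.

\begin{lemma}[Feige, Lov\'asz and Tetali \cite{FLT}]\label{lem:flt}
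Fix $C,\eta>0$. Given an integer $k$ and a family of subsets of a finite set $\Omega$, it is NP-hard to distinguish two cases. \emph{Yes:} some $k$ sets cover $\Omega$. \emph{No:} for every $j\le Ck$, any $j$ sets leave at least a fraction $(1-1/k)^j-\eta$ of $\Omega$ uncovered.
\end{lemma}

Instances with bounded $k$ are solved by enumeration, so we may assume that $k$ is large. Take $C=\ln(1/\eta)$. In the No case, any $j$ sets then leave at least a fraction $e^{-j/k}-2\eta$ uncovered, for \emph{every} $j\ge0$.

Each customer's features will be weighted copies of $\Omega$. The next lemma supplies the weights.

\begin{lemma}\label{lem:density}
There is a probability density $\omega$ on $[0,a]$, with mean $\mu$, such that
\[
g(t)=\min\Big\{\int_0^a\omega(y)e^{-d(y)}dy:\ d\ge0,\ \int_0^ad(y)dy\le t\Big\}
\]
is integrable on $[0,\infty)$ and, for all $t\ge0$,
\begin{equation}\label{eq:dual}
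1-g(t)-\frac1a\int_0^tg\ \le\ 1-a-\frac\mu a.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\bar r=a^{-2}$. Put $u(r)=ar$ on $[0,1]$. On $[1,\bar r]$, put
\[
u(r)=a\sqrt r\Big(\cos\beta+\frac{\sin\beta}{\sqrt3}\Big),\qquad\beta=\frac{\sqrt3}2\ln r.
\]
Here $\beta$ runs from $0$ to $\pi/3$, and
\[
u'(r)=\frac a{\sqrt r}\Big(\cos\beta-\frac{\sin\beta}{\sqrt3}\Big),\qquad u''(r)=-\frac{u(r)}{r^2}.
\]
So $u$ is concave and continuously differentiable, with $u(\bar r)=1$ and $u'(\bar r)=0$. Let $\omega:[0,a]\to[1,\bar r]$ be the inverse of $u'$ on $[1,\bar r]$. The set $\{\omega>r\}$ is an initial interval of length $u'(r)$. Hence $\int\min(\omega,r)=u(r)$, and in particular $\int\omega=1$. Integration by parts gives
\begin{align*}
\mu&=\frac12\int_0^{\bar r}(u')^2dr=\frac12\int_1^{\bar r}\frac{u^2}{r^2}dr,\\
\int_1^{\bar r}\frac{uu'}r\,dr&=\frac1{2\bar r}-\frac{a^2}2+\mu=\mu.
\end{align*}

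By the optimality conditions, the convex program defining $g(t)$ is solved by $d=(\ln(\omega/r))^+$, where $r$ satisfies $t=\int_r^{\bar r}u'(s)\,ds/s$. Thus $g(t)=u(r)$ and $g'(t)=-r$. Once $r\le1$, the function $g$ decays exponentially, so it is integrable.

The left side of \eqref{eq:dual} has derivative $r-u(r)/a$ in $t$. This is nonnegative, and it vanishes for $r\le1$. The maximum is therefore attained at $r=1$, where $g=a$ and $\int_0^tg=\int_1^{\bar r}(uu'/r)\,dr=\mu$.
\end{IEEEproof}

\begin{theorem}\label{thm:np}
Let $q$ be part of the input. For every $\epsilon>0$, it is NP-hard to approximate $\OPT$ within $1-a+\epsilon$, even on disjoint stars with all probabilities in $\{0,1\}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time policy has this ratio.
\end{theorem}
\begin{IEEEproof}
Let $\ell=\lceil2/\epsilon\rceil$. Split $[0,a]$ into $\ell$ equal intervals, and let $\omega_i$ be the integral of $\omega$ over the $i$th. The features are $\ell$ disjoint copies of $\Omega$. There are $N$ customers, each with profit $1$ and cost $a$. Each of them gives weight $\omega_i/|\Omega|$ to every feature of copy $i$.

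For each customer $v$, copy $i$ and set $S$ of the family, a source passes the $i$th copy of $S$ to $v$. Sources have profit $0$ and cost $a/(\ell k)$. The budget is $B=(\mu+\epsilon)N$.

\emph{Yes case.} Serve the customers in turn. For each one, seed the covers of copies $1,2,\dots$ until she buys. Stop if the budget would be exceeded. The amounts that the customers require are independent and at most $a$. Their mean is at most $\sum_i\omega_i\,ia/\ell\le\mu+\epsilon/2$. For a large constant $N$, all buy with probability at least $1-\epsilon$. So $\OPT\ge(1-\epsilon)N$.

\emph{No case.} Suppose sources of $v$ with total cost $t$ are seeded, $j_i$ of them in copy $i$. Taking $d=j_i/k$ on the $i$th interval shows that
\begin{equation}\label{eq:resid}
1-x_v\ge\sum_i\omega_ie^{-j_i/k}-2\eta\ge g(t)-2\eta.
\end{equation}

Fix a feasible policy and all randomness except $\theta_v$. In the run with $\theta_v=1$, list the sources of $v$ that are seeded before $v$ itself, or all of them if $v$ is never seeded. Let $t$ be their cost and $x$ the exposure they produce.

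In the real run, a listed source is paid for whenever $\theta_v$ exceeds the exposure produced by its predecessors. By \eqref{eq:resid} and the monotonicity of $g$, the expected payment is at least $\int_0^t(g-2\eta)^+$.

If $v$ is not seeded when $\theta_v=1$, she buys with probability $x$. If she is, this probability rises by $1-x$ and we can count a further expected payment of $a(1-x)$. In both cases, with $C_v$ the amount spent on the star of $v$, \eqref{eq:dual} gives
\begin{multline*}
\Pr[v\text{ buys}]-\frac{\E C_v}a\\
\le1-a-\frac\mu a+2\eta+\frac1a\int_0^\infty\min(g,2\eta).
\end{multline*}
Since $g$ is integrable, the last two terms total at most $\epsilon$ for a small constant $\eta$. Sum over $v$ and use $\sum_v\E C_v\le B$. This gives $\OPT\le(1-a+3\epsilon)N$.

The construction uses finitely many real constants, and rounding them to rationals changes both bounds arbitrarily little. Rescaling $\epsilon$ proves the first claim. The second follows by estimating the profit of the policy through simulation.
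\end{IEEEproof}

\begin{remark}
The same bound holds for the bipartite triggering problem of \cite{FS}. Allow only the sources, which have equal costs, to be seeded. Give each customer one hidden feature, drawn according to her weights, and let an edge be live when its source passes that feature. The proof is unchanged if the run with $\theta_v=1$ is replaced by the run that reports edges into $v$ as blocked for as long as this is possible.
\end{remark}

\subsection{A Matching Guarantee}
Call an instance \emph{separated} if all probabilities lie in $\{0,1\}$ and no node can reach two different customers, counting itself. The hard instances above are separated. They also satisfy $\OPT\ge\mu N/a$, by seeding customers directly, so each customer is an arbitrarily small part of the market. For such instances $1-a$ is the exact threshold.

\begin{theorem}\label{thm:match}
For every $\epsilon>0$ there is $\eta>0$ with the following property. On separated instances with $\max_vb(v)\le\eta\,\OPT$, Algorithm~\ref{alg}, with ties broken in a fixed order, earns at least $(1-a-\epsilon)\OPT$.
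\end{theorem}
\begin{IEEEproof}
For $\lambda>0$, let $\pi_\lambda$ run greedy without a budget as long as the best ratio exceeds $\lambda$. Let $X_\lambda$ be its profit and $C_\lambda$ its cost. It treats the customers independently, each until she buys or her own best ratio is at most $\lambda$. We first show that
\begin{equation}\label{eq:lagr}
\E X_\lambda-\lambda\E C_\lambda\ge(1-a)\OPT-\lambda B.
\end{equation}

Fix a customer $v$, and choose units so that $b(v)=\lambda=1$. Fix all randomness except $\theta_v$, and consider the runs with $\theta_v=1$. Call $1-x_v$ the residual.

For $u\in(0,1]$, let $1/P(u)$ be the ratio of the seed with which $\pi_\lambda$ first takes the residual below $u$. If there is no such seed, put $P(u)=1$. Then $P\le1$. A seed used at residual $u_0$ is paid for with probability $u_0$, so its expected cost is $P$ times the exposure it adds. Hence $v$ contributes $\int_0^1(1-P)$ to the left side of \eqref{eq:lagr}.

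Write $y=Y_v^*$ and $z_0=1-y$. For $z\ge z_0$, let $T(z)$ be the amount that $\pi^*$ has spent on nodes that can reach $v$ when the residual is first at most $z$. Its expected spending $C_v^*$ on these nodes satisfies
\[
C_v^*\ge\int_{z_0}^1T(z)\,dz+z_0T(z_0).
\]
For each $u$, policy $\pi_\lambda$ visits a state with residual $u_0\ge u$ in which all these nodes have ratio at most $1/P(u)$. Submodularity gives $u_0-z\le u_0T(z)/P(u)$, and so
\begin{equation}\label{eq:T}
T(z)\ge P(u)(1-z/u).
\end{equation}

We now pair values of $u$ with values of $z$. For $\xi\in[0,1]$, let
\[
U=a\exp\int_0^\xi\frac{1-s}{1-s+s^2}\,ds,\qquad Q=\xi U.
\]
The integral over $[0,1]$ equals $\pi/\sqrt{27}<1$. So $U$ increases from $a$ to $1$, $Q$ increases from $0$ to $1$, and $\int dU/U<1$. Differentiation gives $(U-Q)\,dQ=U\,dU$. Put $u=z_0+yU$ and $z=z_0+yQ$. Applying \eqref{eq:T} at $z$ and at $z_0$,
\begin{align*}
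C_v^*&\ge\int T(z)\,y\,dQ+z_0\int T(z_0)\frac{dU}U\\
&\ge\int P(u)\,\frac{y^2U+z_0y}{u}\,dU=\int_{z_0+ya}^1P(u)\,du.
\end{align*}
Therefore $\int_0^1(1-P)+C_v^*\ge(1-a)y$. Restoring the units, taking expectations and summing over $v$ proves \eqref{eq:lagr}.

It remains to impose the budget. Normalize $\OPT=1$, take $\epsilon$ small, and let $o(1)$ refer to $\eta\to0$. Under $\pi_\lambda$, the expected remaining spending on one customer is always at most $\eta/\lambda$. By independence,
\[
\mathrm{Var}\,C_\lambda\le(2\eta/\lambda)\,\E C_\lambda,\qquad\mathrm{Var}\,X_\lambda\le\eta\,\E X_\lambda.
\]
Let $\lambda$ be the least positive multiple of $\epsilon/B$ with $\E C_\lambda\le(1-\epsilon)B$, and put $\lambda'=\lambda-\epsilon/B$. Chebyshev's inequality gives $\Pr[C_\lambda>B]=o(1)$. If $\lambda'>0$, it also gives $C_{\lambda'}\ge(1-2\epsilon)B$ with probability $1-o(1)$.

We have $\E[X_\lambda;C_\lambda\le B]\le1$. By Cauchy--Schwarz, $\E[X_\lambda;C_\lambda>B]\le o(1)(\E X_\lambda+\eta)$. Together these show that $\E[X_\lambda;C_\lambda>B]=o(1)$.

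In the notation of Theorem~\ref{thm:greedy}, $\rho_t>\lambda$ for $t<C_\lambda$, and likewise for $\lambda'$. So
\begin{align*}
F(B)\ge{}&\E\int_0^{\min(B,C_\lambda)}(\rho_t-\lambda)\,dt\\
&+\lambda'B(1-2\epsilon-o(1)).
\end{align*}
Since $F(B)\le1$, this forces $\lambda B=O(1)$. The first term is at least $\E X_\lambda-\lambda\E C_\lambda-\E[X_\lambda;C_\lambda>B]$. By \eqref{eq:lagr}, $F(B)\ge1-a-O(\epsilon)-o(1)$. Rescaling $\epsilon$ completes the proof.
\end{IEEEproof}

\section{Lower Bound under the Oracle Model}\label{sec:oracle}

\subsection{Problem Definition}
The proof of Theorem~\ref{thm:greedy} uses the network only through Lemma~\ref{lem:sub} and the bound $h\le q$. We now ask how far any algorithm can get from Lemma~\ref{lem:sub}.

\begin{definition}[General Instance]
There are $n$ items with costs and random states, which may be correlated. Selecting an item reveals its state, and a partial realization is a set of item--state pairs. Customers have profits, independent uniform thresholds, and exposures $x_v(\psi)$ satisfying the conclusions of Lemma~\ref{lem:sub}. Purchases are observed. An algorithm accesses the exposures and the state distribution through queries: for any $\psi$ and $s$, the query $(\psi,s)$ returns $x_v(\psi)$ and $\delta_v(s|\psi)$ for all $v$.
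\end{definition}

By \eqref{eq:Delta}, this oracle gives the marginal profit at every history, actual or hypothetical. Lemma~\ref{lem:counter} holds here with $\kappa=1/2$. So Algorithm~\ref{alg} has ratio $1-e^{-1/2}>0.3934$ with $n^2$ queries. Define
\[
\alpha(\lambda)=1-e^{-\lambda}\sum_{i\ge0}\frac{\lambda^i}{i!\,(i+1)!}.
\]
Then $\alpha(1)=1-I_1(2)/e<0.4149$.

\begin{theorem}\label{thm:oracle}
For every $\epsilon>0$ and every positive integer $d$, no randomized algorithm with at most $n^d$ queries has ratio $\alpha(1)+\epsilon$ on all general instances with unit costs.
\end{theorem}

The instance resembles that of Theorem~\ref{thm:exact}. A policy that holds a hidden key can raise exposures in $q$ small steps and drop customers as they buy. Without the key, the same items have essentially the same expected effect, but they deliver it in rare large jumps. Sales then reveal almost nothing.

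\subsection{Technique}
Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$. The formula for the volume of a simplex gives
\[
\E\min(1,U_1+\dots+U_i)=1-1/(i+1)!.
\]
The function $\alpha(\lambda)$ is the mean of this sequence when $i$ is Poisson with mean $\lambda$. The sequence is increasing and concave, with first increment $1/2$. So $\alpha$ is increasing, concave and $\frac12$-Lipschitz.

In this section $q$ counts stages, and $\sigma_j$ is given by \eqref{eq:sigma}. Let $T=q^\ell$. A \emph{random schedule} $t_1<\dots<t_q$ is drawn as follows.
\begin{enumerate}
\item Choose a level $i\in\{0,\dots,\ell-1\}$ uniformly.
\item Split $\{1,\dots,T\}$ into $q^i$ equal intervals and choose one uniformly.
\item Split that interval into $q$ equal parts. Choose $t_j$ uniformly in the $j$th part, independently for each $j$.
\end{enumerate}
The next lemma says that an algorithm gains almost nothing by spreading its effort unevenly over time.

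\begin{lemma}\label{lem:scales}
Let $0<\epsilon<1$, and let $q$ and $\ell$ be large enough. For nonnegative integers $k_1,\dots,k_T$ with average $\bar k$, let
\[
\Psi(k)=\E\min\Big(1,\sum_j\sigma_jX_j\Big).
\]
Here the schedule is random, and given the schedule the $X_j$ are independent with laws $\mathrm{Bin}(k_{t_j},1/q)$. Then $\Psi(k)\le\alpha(\bar k)+\epsilon(1+\bar k)$.
\end{lemma}
\begin{IEEEproof}
Let $\lambda$ be the average of $k$ over the chosen interval, and let $\lambda_j$ be the averages over its parts. Then $\E\lambda=\bar k$. Put $C=3/\epsilon$ and assume $q\ge C$. Intervals with $\lambda>C$ contribute at most $\bar k/C$.

Condition on an interval with $\lambda\le C$. The $X_j$ are independent with means $\lambda_j/q$. We modify them in three steps.

First, thin $X_j$ to have mean $\min(\lambda_j,\lambda)/q$. Some variable changes with probability at most $\frac1q\sum_j|\lambda_j-\lambda|$.

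Second, replace the variables one at a time by Bernoulli variables of mean $\lambda/q$. This cannot decrease the expectation, because a concave nondecreasing function $\chi$ on the nonnegative integers satisfies $\chi(X)\le\chi(0)+X(\chi(1)-\chi(0))$.

Third, replace these by Poisson variables of the same mean. The total variation cost is at most $C^2/q$.

The sum now has a Poisson$(\lambda)$ number of independent terms, each equal to $\sigma_j$ for a uniform $j$. Such a term can be coupled to be at most $U_1+2/q$. So the conditional expectation is at most
\[
\alpha(\lambda)+\frac{C^2+2C}q+\frac1q\sum_j|\lambda_j-\lambda|.
\]

To bound the last term, put $D=\sqrt\lambda-\frac1q\sum_j\sqrt{\lambda_j}\ge0$. We have
\[
\tfrac1q\sum_j(\sqrt{\lambda_j}-\sqrt\lambda)^2=2\sqrt\lambda\,D
\]
and $\frac1q\sum_j(\sqrt{\lambda_j}+\sqrt\lambda)^2\le4\lambda$. By Cauchy--Schwarz, the last term is at most $3C\sqrt D$. The means of $D$ on the $\ell$ levels telescope, so $\E D\le\sqrt{\bar k}/\ell$ and $\E\sqrt D\le(1+\bar k)/\sqrt\ell$. Finally, $\E\alpha(\lambda)\le\alpha(\bar k)$ by concavity. The lemma follows for large $q$ and $\ell$.
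\end{IEEEproof}

\subsection{Theoretical Analysis}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:oracle}]
Let $\epsilon$ be small and $r=d+1$. Fix $q$ and $\ell$ as in Lemma~\ref{lem:scales}, with $T\ge r/\epsilon$. Put $B=T+r$ and $J=\lceil B/\epsilon^2\rceil$. Next fix large integers $A$ and $N$. Finally let $M\to\infty$. Constants in $O(1/M)$ may depend on all earlier parameters.

\emph{Customers and items.} For each possible schedule, create $A$ groups of $N$ customers. These customers share equally a total profit equal to the probability of the schedule. All profits together sum to $1$.

An \emph{offer} is a pair $(t,U)$ of a time $t\le T$ and a set $U$ of customers. The set has at most $\sigma_jN$ members in each group whose schedule has $t_j=t$, and none in groups whose schedule avoids $t$. Let $P$ be the number of offers. The items are $M$ copies of each offer and $M$ \emph{tokens}, so $n=(P+1)M$.

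\emph{States.} The instance has a hidden set $K$ of $r$ tokens. The states of the tokens are independent and uniform in $\mathbb Z_M^P$. The sum of the states of $K$ names one copy of each offer, which we call \emph{marked}.

The state of a copy consists of one bit per group. Given the tokens, all bits are independent. A bit is $1$ with probability $1/q$ in an unmarked copy and $1/M$ in a marked one. A copy of $(t,U)$ \emph{strikes} $v$ if $v\in U$ and its bit for the group of $v$ is $1$.

\emph{Exposures.} Let $\gamma(i)=((1-i/J)^+)^2$. Let $h_v(\psi)=0$ if some copy in $\psi$ strikes $v$, and $h_v(\psi)=1$ otherwise.

If $K\not\subseteq\dom(\psi)$, put $y_v(\psi)=1$. Otherwise, say that a time $t$ is \emph{counted} for $v$ if $\psi$ contains a marked copy of some $(t,U)$ with $v\in U$. At most $q$ times can be counted. If $j$ are, put $y_v(\psi)=1-j/q$. Define
\[
x_v(\psi)=1-\gamma(|\psi|)\,h_v(\psi)\,y_v(\psi).
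\]

\emph{This is a general instance.} Clearly $x_v$ is monotone and $x_v(\emptyset)=0$. Let $\psi\subsetneq\psi'$ and $s\notin\dom(\psi')$. We may assume $x_v(\psi')<1$, since otherwise $\delta_v(s|\psi')=0$. Then both partial realizations have fewer than $J$ items, $h_v=1$ and $y_v\ge1/q$.

While $K\not\subseteq\dom(\psi)$, the observed tokens are independent of the marks and bits. The observed bits of a copy multiply its likelihood of being marked by at most $2$ per group, and each offer has at least $M-J$ unobserved copies. So any given copy is marked with conditional probability $O(1/M)$. In particular, a token that completes $K$ changes $y_v$ with probability $O(1/M)$.

With $i=|\psi|$, it follows that
\begin{multline*}
\delta_v(s|\psi)=(\gamma(i)-\gamma(i+1))\,y_v(\psi)\\
+\gamma(i+1)\,e(\psi)+O(1/M),
\end{multline*}
and likewise for $\psi'$. Here $e(\psi)=0$ unless $s$ is a copy of some $(t,U)$ with $v\in U$. In that case:
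\begin{itemize}
\item $e(\psi)=1/q$ if $K\not\subseteq\dom(\psi)$;
\item $e(\psi)=y_v(\psi)/q$ if $K\subseteq\dom(\psi)$ and $s$ is unmarked;
\item if $K\subseteq\dom(\psi)$ and $s$ is marked, $e(\psi)$ is $0$ when $t$ is already counted and $1/q$ when it is not.
\end{itemize}
Thus $e(\psi')\le e(\psi)$. In passing from $\psi$ to $\psi'$, the first term falls by at least $2/(qJ^2)$. This absorbs the error terms for large $M$, so $\delta_v(s|\psi')\le\delta_v(s|\psi)$.

\emph{The optimum is at least $1-\epsilon$.} Select $K$, which reveals the marks. Then, for $t=1,\dots,T$, select the marked copy of $(t,U)$. Here $U$ consists of the non-buyers of all groups scheduled at $t$, omitting any group that has too many.

For large $N$, with probability at least $1-\epsilon$ a given group has at most $\sigma_jN$ thresholds above $(j-1)/q$, for every $j$. In such a group, by induction, every non-buyer has exposure at least $(j-1)/q$ just before time $t_j$. So the group is never omitted, and all its members buy.

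\emph{The key stays hidden.} Take a feasible algorithm, and cut it off after $\lfloor B/\epsilon\rfloor<J$ selections. By Markov's inequality, this loses at most $\epsilon$ in profit.

Compare its run with a \emph{null run}, in which the marks are uniform and independent of the tokens and $y_v\equiv1$. On any set of items that misses an element of $K$, the states have the same law in both settings, and the exposures agree. Queries with $|\psi|\ge J$ return $x_v=1$ and $\delta_v=0$ in both. So the runs can be coupled until the algorithm selects all of $K$, or asks a query with $|\psi|<J$ and $K\subseteq\dom(\psi)\cup\{s\}$.

The null run does not depend on $K$. For a uniformly random $K$, the coupling fails with probability at most
\[
(n^d+1)(J/M)^r=O(1/M).
\]
Fix a $K$ for which this bound holds.

In the null run, oracle answers carry no information about the realized marks, and a marked copy is selected with probability at most $J/M$. Up to total variation $O(1/M)$, we may therefore assume that all observed bits are independent with mean $1/q$. Draw them in advance, as one sequence of bit vectors for each time $t$. The $i$th selected copy with time $t$ receives the $i$th vector.

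\emph{Profit without the key.} Let $k_t$ be the number of selected copies with time $t$. Feasibility and the coupling give $\E\bar k\le B/T+O(1/M)\le1+2\epsilon$.

A customer who is not struck has exposure at most $1-\gamma(B/\epsilon)\le2\epsilon$. She buys only if $\theta_v\le2\epsilon$. Such customers contribute at most $2\epsilon$.

In a group with schedule $(t_j)$, the fraction of struck customers is at most $\min(1,\sum_j\sigma_jX_j)$. Here $X_j$ counts the ones among the group's first $k_{t_j}$ bits for time $t_j$. For fixed $k$, these bounds are independent across groups, and their profit-weighted average has mean $\Psi(k)$. The number of possible vectors $k$ does not depend on $A$. So for large $A$, the expected maximum over $k$ of the deviation from $\Psi(k)$ is at most $\epsilon$. This covers the adaptive choice of $k$.

By Lemma~\ref{lem:scales} and the concavity of $\alpha$, the algorithm earns at most
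\[
\alpha(1+2\epsilon)+\epsilon(2+2\epsilon)+4\epsilon+O(1/M)\le\alpha(1)+8\epsilon.
\]
Since $\OPT\ge1-\epsilon$, rescaling $\epsilon$ completes the proof.
\end{IEEEproof}

\section{Conclusion}\label{sec:end}
Letting the seller see its sales changes adaptive multi-feature profit maximization in two ways. The optimum can almost double, and the ratio $1-1/e$ becomes unattainable in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The purchase-aware greedy policy is asymptotically optimal on large separated markets. On general instances in the oracle model, its ratio is within $0.022$ of the best possible.

The exact thresholds for general instances and for arbitrary networks remain open. The instances of Theorem~\ref{thm:oracle} are not networks, so for networks the interval we prove is $[1-e^{-1/2},\,1-e^{-\pi/\sqrt{27}}]$. Our reduction also uses many features, and we do not know the threshold for any fixed $q\ge2$.

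\end{document}
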